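\documentclass{amsart}
\usepackage{amssymb,mathtools}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
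\numberwithin{equation}{section}

\begin{document}

\title{How Many Eigenvector Overlaps Are Independent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Latimer and Robinson \cite{LR} remarked that the rate in their local Ledoit-P\'ech\'e law points to some independence among the overlaps of sample and population eigenvectors. We determine how much. For $N$ Gaussian samples with a regular population covariance, a $k\times l$ block of bulk overlaps is close in total variation to independent Gaussians, independent also of the whole spectrum, when $kl\le N^{1-\epsilon}$. The squared overlaps, from which the Ledoit-P\'ech\'e measure is built, remain independent up to $kl(k+l)\le N^{2-\epsilon}$. For square blocks the thresholds are $N^{1/2}$ and $N^{2/3}$, and both exponents are optimal for every regular population.
\end{abstract}

\maketitle

\section{Introduction}

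Throughout, $X$ is an $M\times N$ matrix of independent real $\cN(0,1/N)$ variables, $\phi=M/N$, and $\Sigma$ is a deterministic positive definite matrix with eigenvalues $\tau_j$ and orthonormal eigenvectors $\mathbf v_j$. The sample covariance matrix is
\begin{equation}
S=\Sigma^{1/2}XX^*\Sigma^{1/2}=ULU^*,\qquad L=\diag(\lambda_1,\dots,\lambda_M),
\end{equation}
with $\lambda_1>\dots>\lambda_M$. We give the columns $\bu_i$ of $U$ independent uniform signs, write $\lambda=(\lambda_i)_i$, and define the \emph{overlaps}
\begin{equation}
x_{ji}:=\sqrt N\,\mathbf v_j^*\bu_i .
\end{equation}

The measure of Ledoit and P\'ech\'e \cite{LP}, whose weights are the oracle eigenvalues of covariance shrinkage, is assembled from the squared overlaps:
\begin{equation}
\nu:=\frac1M\sum_i\bu_i^*\Sigma\bu_i\,\delta_{\lambda_i}=\frac1M\sum_j\tau_jF_j,\qquad F_j:=\frac1N\sum_ix_{ji}^2\,\delta_{\lambda_i}.
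\end{equation}
Each $F_j$ fluctuates on the scale $N^{-1/2}$, while by the local law of \cite{LR} the average $\nu$ fluctuates on the scale $N^{-1}$. Latimer and Robinson read this as a hint of an ``external'' independence between different $F_j$, alongside an ``internal'' independence between the weights of a single $F_j$.

The hint cannot be taken literally, even given $\lambda$. By orthogonality, $\sum_i\pm|x_{1i}x_{2i}|=0$ for some choice of signs, and this event would have probability zero if $F_1$ and $F_2$ were conditionally independent. So we ask: \emph{if we look at $l$ weights of each of $k$ of the measures $F_j$, how large can $k$ and $l$ be before some test detects the dependence?}

To state the answer, put $a_j=1/\tau_j$. For $\Imag z>0$ let $m=m(z)$ be the unique solution with $\Imag m>0$ of
\begin{equation}\label{eq:m}
z=f(m):=-\frac1m+\frac1N\sum_j\frac1{a_j+m},
\end{equation}
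extended to $\mathbb R\setminus\{0\}$ by continuity and to $\Imag z<0$ by reflection. For $\phi<1$ it is the Stieltjes transform of $\varrho=(1-\phi)\delta_0+w(t)\,dt$. The support $\cS$ of $w$ is a finite union of intervals, whose endpoints we call edges. We impose the regularity condition of Knowles and Yin \cite[Definition 2.7]{KY}.

\begin{assumption}\label{as}
For a fixed $c_0>0$ we have $c_0\le\phi\le1-c_0$ and $c_0\le\tau_j\le1/c_0$. Distinct edges are at least $c_0$ apart, and $|a_j+m(E)|\ge c_0$ for every edge $E$ and every $j$. At points of $\cS$ whose distance from the edges exceeds any fixed positive number, $w$ is bounded below uniformly in $N$.
\end{assumption}

Define $\gamma_i$ by $\int_{\gamma_i}^\infty w=(i-\frac12)/N$. Let $n_i\ge1$ be the rank of $\gamma_i$ within its component of $\cS$, counted from whichever end gives the smaller rank. We fix $c_1>0$ and call $i$ a \emph{bulk index} if $n_i\ge c_1N$. The variance profile of the overlaps will be
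\begin{equation}
\sigma_j(t):=\frac{\tau_j}{t\,|1+m(t)\tau_j|^2},\qquad t\in\cS .
\end{equation}

\begin{definition}[Distance from Independence]
Let $\zeta_{ji}\sim\cN(0,\sigma_j(\gamma_i))$ be independent of each other and of $\lambda$. For $I,J\subseteq\{1,\dots,M\}$ and $p\in\{1,2\}$, let $d_p(I,J)\in[0,1]$ be the total variation distance between the laws of
\[
\big(\lambda,(x_{ji}^p)_{j\in J,\,i\in I}\big)\qquad\text{and}\qquad\big(\lambda,(\zeta_{ji}^p)_{j\in J,\,i\in I}\big).
\]
\end{definition}

\begin{definition}[Stochastic Domination]
An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(N^{-D})$ for every $D$. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if $|Y|\le N^\epsilon Z$ w.h.p.\ for every $\epsilon>0$. We use this notation for deterministic quantities too, and all bounds are uniform in the indices.
\end{definition}

Assumption \ref{as} is in force from now on. Our main result is the following.

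\begin{theorem}\label{thm:main}
For every set $I$ of $l$ bulk indices and every set $J$ of $k$ indices,
\begin{equation}
d_1(I,J)\prec\frac{kl}{N},\qquad d_2(I,J)\prec\frac{\sqrt{kl(k+l)}}{N}.
\end{equation}
\end{theorem}

Thus any $N^{1-\epsilon}$ bulk weights of one $F_j$ are asymptotically independent. Both kinds of independence hold at once for $N^{2/3-\epsilon}$ weights of each of $N^{2/3-\epsilon}$ measures. The next theorem shows that one cannot go further, and that the signed overlaps become dependent much earlier.

\begin{theorem}\label{thm:sharp}
Fix $\epsilon>0$. Let $I$ be a set of $l$ bulk indices, let $k\ge l$, and choose $J$ uniformly among the sets of $k$ indices.
\begin{enumerate}
\item If $kl\ge N^{1+\epsilon}$, then $d_1(I,J)\to1$ in probability.
\item If $kl(k+l)\ge N^{2+\epsilon}$, then $d_2(I,J)\to1$ in probability.
\end{enumerate}
When $\Sigma$ is the identity, both statements hold for every $J$ and without the condition $k\ge l$.
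\end{theorem}

Comparing $N^{4/3}$ variables with independent ones requires knowing their variances very accurately. This is supplied by an entrywise Ledoit-P\'ech\'e law that holds conditionally on the spectrum. Write $\E_\lambda=\E[\,\cdot\mid\lambda]$.

\begin{theorem}\label{thm:cond}
For all $i$ and $j$ we have $\E_\lambda x_{ji}^2=\sigma_j(\gamma_i)+O_\prec(1/n_i)$.
\end{theorem}

Summing against $\tau_j/N$ gives $\E_\lambda\bu_i^*\Sigma\bu_i=\delta(\gamma_i)+O_\prec(N^{-1})$ at each bulk index, where $\delta(t)=1/(t|m(t)|^2)$ is the shrinkage function.

\begin{remark}
We treat only real Gaussian data with $M<N$, and we locate the thresholds only up to factors $N^\epsilon$. For $l>k$ we prove optimality only when $\Sigma$ is the identity.
\end{remark}

\section{Relation to Previous Works}

Our question comes from Section 2 of \cite{LR}. The measures $F_j$ were studied by Bai, Miao and Pan \cite{BMP} and by Xi, Yang and Yin \cite{XYY}, who also conjectured that sample eigenvectors are asymptotically independent and normal. For general $\Sigma$, the closest result we know is that of Ding, Li and Yang \cite{DLY}: the projections of a \emph{fixed} number of sample eigenvectors onto \emph{one} direction are asymptotically jointly Gaussian. They allow non-Gaussian data, edge indices and an arbitrary direction, which we do not. For generalized Wigner matrices with smooth entries, Benigni and Lopatto \cite{BL} recently obtained joint Gaussianity of a growing number of projections, for instance $N^{1/2-\epsilon}$ entries in one row of the eigenvector matrix.

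When $\Sigma$ is the identity, $U$ is Haar distributed. In that case the threshold $kl=o(N)$ for $d_1$ is known, with no loss of $N^\epsilon$. It is due to Diaconis and Freedman \cite{DF} for $k=1$, to Jiang \cite{Jiang} for square blocks, and to Jiang and Ma \cite{JM} and Stewart \cite{St} in general. A Fisher information version is in \cite{CMXY}. These works rest on the explicit density of a block, which is unavailable for general $\Sigma$. Theorem \ref{thm:main} carries their threshold to every regular population. To our knowledge, the exponent $2/3$ for the squares has not appeared even in the Haar case.

Our random matrix inputs are the local law of \cite{KY} and the overlap bound of Lin and Pan \cite{LinPan}. The latter gives $\bu_i^*\Sigma\bu_i=\delta(\gamma_i)+O_\prec(N^{-1/2})$ in the bulk. Theorem \ref{thm:cond} says that the eigenvalues predict only $O_\prec(N^{-1})$ of this error. The identity \eqref{eq:rot} behind that theorem is a standard one for angular integrals, akin to the equations in \cite{BE}. Lemma \ref{lem:chain} is a form of Jayram's chain rule for the Hellinger distance \cite{Jay}.

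\section{Tools}

By rotation invariance we take $\mathbf v_j=e_j$, with the $\tau_j$ in any order. Put
\[
A=\Sigma^{-1},\qquad G(z)=(S-z)^{-1},\qquad \Pi_j(z)=-\frac1{z(1+m(z)\tau_j)} .
\]
We use two facts about $\prec$ without comment. First, a deterministic bound $Y\prec Z$ with $Z\ge N^{-C}$ passes to expectations and conditional expectations if $\|Y\|_{L^p}\le C_pN^C$ for all $p$. Second, if the $Y_i$ have independent uniform signs given their absolute values and given coefficients $c_i$, then $\sum c_iY_i\prec(\sum|c_iY_i|^2)^{1/2}$ by Hoeffding's inequality. We call this the \emph{sign bound}.

\begin{theorem}[{\cite[Sections 3, 4 and Appendix A]{KY}}]\label{thm:KY}
Each component of $\cS$ has $\varrho$-mass in $\mathbb N/N$, and $w\asymp\dist(\cdot,\mathrm{edges})^{1/2}$ on $\cS\subset[c,C]$. For $|z|\asymp1$ we have $|m|\asymp|a_j+m|\asymp1$. At each edge $E$ we have $|f''(m(E))|\asymp1$, and $|m(z)-m(E)|\lesssim|z-E|^{1/2}$ nearby. Moreover
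\[
\lambda_i-\gamma_i\prec\Delta_i:=N^{-2/3}n_i^{-1/3}\quad\text{(rigidity)},\qquad x_{ji}\prec1,
\]
and, for $|z|\asymp1$ with $\eta=\Imag z\ge N^{-1+\epsilon}$,
\[
G_{jj}(z)-\Pi_j(z)\prec\sqrt{\frac{\Imag m(z)}{N\eta}}+\frac1{N\eta}.
\]
\end{theorem}

\begin{theorem}[{\cite[Corollary 2.3]{LinPan}}]\label{thm:LinPan}
Let $B$ be deterministic with $\|B\|\lesssim1$, and put $\theta_B=N^{-1}\sum_jB_{jj}\sigma_j$. For all $i,i'$,
\[
\bu_i^*B\bu_{i'}-\delta_{ii'}\theta_B(\gamma_i)\prec(Nn_in_{i'})^{-1/6}.
\]
\end{theorem}

Cut $\cS$ into intervals $\mathcal I_i\ni\gamma_i$ of mass $1/N$. Then $|\mathcal I_i|\asymp\Delta_i\le1/n_i$, and the distance from $\gamma_i$ to the edges is of order $\kappa_i:=(n_i/N)^{2/3}=n_i\Delta_i$. On $\mathcal I_i$ we write $n(t)=n_i$ and $\kappa(t)=\kappa_i$. Since $n_i\le n_{i'}+|i-i'|$,
\begin{equation}\label{eq:sum}
\sum_i\frac1{n_i}\prec1,\qquad\sum_{i'}\frac1{n_{i'}(1+|i-i'|)}\prec\frac1{n_i}.
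\end{equation}
The real and imaginary parts of \eqref{eq:m} give, on $\cS$,
\begin{equation}\label{eq:ids}
\frac1N\sum_j\frac1{|a_j+m|^2}=\frac1{|m|^2},\qquad\frac1N\sum_j\sigma_j=1,\qquad\theta:=\theta_A=-2\Real m-\frac{1-\phi}t .
\end{equation}
Also $\Pi_j$ is analytic off $\cS$, vanishes at infinity, and has imaginary part $\pi\sigma_jw$ on $\cS$. So it is the Stieltjes transform of $\sigma_jw$.

A superscript $(r)$ refers to the model in which the first $r$ coordinates are deleted and $N$ is unchanged.

\begin{lemma}[Analyticity and Stability]\label{lem:an}
On $\cS$,
\[
\Lambda:=\frac1N\sum_j\frac{a_j}{|a_j+m|^2(a_j+m)}\qquad\text{satisfies}\qquad|\Lambda|\asymp1 .
\]
The functions $m_1=\Real m$, $m_2=(\Imag m)^2$, $\theta$, $\sigma_j$ and $1/\sigma_j$ extend from $\cS$ to bounded analytic functions on $\cU=\{z:\dist(z,\cS)<c\}$. For $r=o(N)$, the matrix $\Sigma^{(r)}$ satisfies Assumption \ref{as} with uniform constants, and its edges are within $O(r/N)$ of those of $\Sigma$. Passing from $r$ to $r+1$ changes the five functions by $O(1/N)$ on $\cU$.
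\end{lemma}

\begin{proof}
By the first identity in \eqref{eq:ids}, $f'(m)=-2\ii\Lambda\Imag m/m$ on $\cS$, and $f''(m)=-2\Lambda/m$ at an edge. So $|\Lambda|\asymp1$ near the edges. Elsewhere, $|\Imag\Lambda|\gtrsim\Imag m\gtrsim1$.

Write $f(m_1+\ii\sqrt{m_2})=f_1+\ii\sqrt{m_2}f_2$. Here $f_1,f_2$ are sums of rational functions of $(m_1,m_2)$ with denominators $m_1^2+m_2$ and $(a_j+m_1)^2+m_2$, which are of order one along $\cS$. On $\cS$ we have $(f_1,f_2)=(t,0)$. By the Cauchy-Riemann equations, the Jacobian of $(f_1,f_2)$ there is
\[
\frac{|f'(m)|^2}{2m_2}=\frac{2|\Lambda|^2}{|m|^2}\asymp1 .
\]
The analytic inverse function theorem extends $(m_1,m_2)$ to $\cU$, and with it $\theta$ and $\sigma_j=a_j/(z((a_j+m_1)^2+m_2))$. Each deletion changes $(f_1,f_2)$ by $O(1/N)$, so the solution persists and moves by $O(1/N)$.

The zeros of $m_2$ at the edges have slope of order one, so they persist too. Between them $m_1^{(r)}+\ii(m_2^{(r)})^{1/2}$ is a root of $f^{(r)}=t$ in the upper half-plane, and therefore equals $m^{(r)}(t)$ \cite{SC}. It remains to exclude new components. The complement of the support is the image under $f$ of the real set $\{f'>0\}$ \cite{SC}. The intervals of this set that correspond to the gaps stay away from the poles $-a_j$ and end at nondegenerate critical points. Inside them, $f'(m(t))=1/m'(t)\ge\dist(t,\operatorname{supp}\varrho)^2$. So on the compact range that can contain support, these intervals survive the perturbation.
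\end{proof}

Let $\cC\subset\cU$ consist of one positively oriented loop around each component of $\cS$, symmetric about $\mathbb R$ and at a fixed distance from $\cS$. All contour integrals are over $\cC$. The spectra of $S$ and $S^{(r)}$ lie w.h.p.\ within $o(1)$ of $\cS$, and expressions that require this are understood on that event. Theorem \ref{thm:KY}, together with Lipschitz continuity where $|\Imag z|<N^{-1/2}$, gives
\begin{equation}\label{eq:contour}
G_{jj}=\Pi_j+O_\prec(N^{-1/2}),\qquad|\Pi_j|\asymp1\qquad\text{on }\cC .
\end{equation}

\begin{lemma}[Global Law with Weight $A$]\label{lem:global}
If $h$ is bounded and analytic on $\cU$, then $N^{-1}\Tr Ah(S)=\int h\theta w+O_\prec(N^{-1})$.
\end{lemma}

\begin{proof}
Cut $h$ off smoothly away from $\cS$. Then $h(S)$ is a corner of the Lipschitz function $t\mapsto h(t^2)$ applied to the symmetric dilation of $\Sigma^{1/2}X$. So $N^{-1}\Tr Ah(S)$ is $O(N^{-1/2})$-Lipschitz in $X$. By Gaussian concentration it is within $O_\prec(N^{-1})$ of its mean.

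By Schur's formula, $G_{jj}=-1/(z(1+\tau_jX_jRX_j^*))$, where $X_j$ is the $j$th row of $X$ and $R=(\sum_{j'\ne j}\tau_{j'}X_{j'}^*X_{j'}-z)^{-1}$. On $\cC$, rigidity and interlacing give $N^{-1}\Tr R=m+O_\prec(N^{-1})$. The difference $X_jRX_j^*-N^{-1}\Tr R$ is $O_\prec(N^{-1/2})$ and is centered given $R$. A second order expansion and Cauchy's formula give $\E h(S)_{jj}=\int h\sigma_jw+O_\prec(N^{-1})$. Sum against $a_j/N$.
\end{proof}

Write $S^{(r)}=U^{(r)}\diag(\mu)U^{(r)*}$, again with fresh random signs. We pad the eigenvectors $\bu^{(r)}_\alpha$ with zeros when needed. Let $\cF_r$ be generated by $\lambda$ and the first $r$ rows of $U$. Let $\cG_r$ be generated by $\cF_r$ and the numbers
\[
V^{(r)}_{\alpha i}:=\bu_\alpha^{(r)*}\bu_i .
\]
The rows of $V^{(r)}$ are the eigenvectors, with eigenvalues $\mu_\alpha$, of $L$ compressed to the orthogonal complement of the first $r$ rows of $U$. Hence $\cF_r$ determines $\mu$, and it determines each row of $V^{(r)}$ up to sign.

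\begin{lemma}[Markov Property]\label{lem:markov}
Given $\lambda$, the matrix $U$ has density proportional to $\exp(-\frac N2\Tr AULU^*)$ with respect to Haar measure. Given $\mu$, the matrix $U^{(r)}$ is independent of $\cG_r$.
\end{lemma}

\begin{proof}
The density of $S$ is proportional to $(\det S)^{(N-M-1)/2}\exp(-\frac N2\Tr AS)$, which gives the first claim. Put $O=\mathrm{Id}_r\oplus U^{(r)}$ and $\tilde S=O^*SO$. Rotating the off-diagonal block has Jacobian one, and $A$ is diagonal. So the joint density of $(\tilde S,U^{(r)})$ is a function of $\tilde S$ times a function of $(\mu,U^{(r)})$. Finally, $\cG_r$ is generated by $\lambda$ and $O^*U$, the eigenvalues and randomly signed eigenvectors of $\tilde S$.
\end{proof}

Let $\Hel(P,Q)=1-\int\sqrt{dP\,dQ}$. This quantity is convex, decreases under measurable maps, and is at most the relative entropy and the $\chi^2$ divergence. Its square root is a metric.

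\begin{lemma}[Chain Rule]\label{lem:chain}
Let $\xi_r$ be $\cF_r$-measurable, let $Q_r$ be fixed laws, and put $h=\sum_{r=1}^k\E\Hel(\Law(\xi_r\mid\cF_{r-1}),Q_r)$. Then $\Law(\lambda,\xi_1,\dots,\xi_k)$ is within $C\sqrt h$ of $\Law(\lambda)\otimes Q_1\otimes\dots\otimes Q_k$ in total variation.
\end{lemma}

\begin{proof}
By convexity we may use the filtration generated by $\lambda$ and the $\xi_r$. Let $h_r$ be the $r$th conditional distance, and let $Z_r^2$ be the likelihood ratio of the product law to the true law up to time $r$. The increment $Z_r-Z_{r-1}$ has conditional mean $-h_rZ_{r-1}$ and conditional second moment at most $2h_rZ_{r-1}^2$. If $T$ is the first time that $Z_r>2$, the distance is
\[
\E(1-Z_k^2)_+\le2\E|Z_{k\wedge T}-1|\le2(2h+\sqrt{8h}).
\]
It is also at most $1$.
\end{proof}

The next lemma is the source of the gap between the two thresholds. After squaring, off-diagonal correlations enter only at fourth order.

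\begin{lemma}\label{lem:gauss}
Let $R$ be symmetric with $\|R\|_{\HS}\le\frac12$. Let $\xi\sim\cN(0,1+R)$ and $\xi'\sim\cN(0,1)$ in $\mathbb R^l$. Then $\Hel(\Law\xi,\Law\xi')\lesssim\|R\|_{\HS}^2$, and
\[
\Hel\big(\Law(\xi_i^2)_i,\Law(\xi_i'^2)_i\big)\lesssim\sum_iR_{ii}^2+\sum_i\big((R^2)_{ii}\big)^2 .
\]
\end{lemma}

\begin{proof}
If $\varphi_R$ is the density of $\cN(0,1+R)$, then $\int\varphi_R\varphi_{R'}/\varphi_0=\det(1-RR')^{-1/2}$. Taking $R'=R$ gives the first bound. For the second, let $D$ be a diagonal matrix of uniform signs and put $B=RDRD$. The $\chi^2$ divergence of $D\xi$ from $\xi'$ is
\[
\E\det(1-B)^{-1/2}-1=\tfrac12\E\Tr B+O\big(\E(\Tr B)^2+\E\|B\|_{\HS}^2\big).
\]
Now $\E\Tr B=\sum_iR_{ii}^2$, $\operatorname{Var}\Tr B=2\sum_{i\ne i'}R_{ii'}^4$ and $\E\|B\|_{\HS}^2=\sum_i((R^2)_{ii})^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:cond}}

For a deterministic diagonal matrix $B$, put $\hat B=U^*BU$ and $b_i^B=\E_\lambda\hat B_{ii}$. Rotate $\bu_i$ towards $\bu_{i'}$ in the plane they span. The derivative of $\hat B_{ii'}$ is $\hat B_{i'i'}-\hat B_{ii}$, and that of the log-density in Lemma \ref{lem:markov} is $-N(\lambda_i-\lambda_{i'})\hat A_{ii'}$. Invariance of Haar measure gives
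\begin{equation}\label{eq:rot}
\frac{b_i^B-b_{i'}^B}{\lambda_i-\lambda_{i'}}=-N\,\E_\lambda[\hat A_{ii'}\hat B_{ii'}],\qquad i\ne i' .
\end{equation}
Call $B$ \emph{admissible} if, for all $i\ne i'$,
\begin{gather*}
b_i^B\prec1,\qquad b^B_i-b^B_{i+1}\prec\frac1{n_i},\\
\E_\lambda[\hat A_{ii}\hat B_{ii}]-b_i^Ab_i^B\prec\frac1{n_i},\qquad\E_\lambda[\hat A_{ii'}\hat B_{ii'}]\prec\frac1{n_i}+\frac1{n_{i'}} .
\end{gather*}
Every $B$ of bounded norm is admissible by Theorem \ref{thm:LinPan}. For the second condition, use \eqref{eq:rot} and rigidity within a component; between components $n_i=1$.

On each component of $\cS$, let $b^B(t)$ interpolate the points $(\gamma_i,b^B_i)$ linearly and be constant beyond the outermost ones. Put
\[
g_B(z)=\int\frac{b^B(t)w(t)}{t-z}\,dt,\qquad\beta=b^A-\theta,\qquad z_i=\gamma_i+\ii N^{-10}.
\]
Since $w/n\lesssim1/(N\kappa)$ and $\kappa_i\lesssim\kappa(t)+|t-z_i|$, we have
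\begin{equation}\label{eq:err}
\int\frac{w(t)\,dt}{n(t)|t-z_i|}\prec\frac1{N\kappa_i}\asymp\frac{w(\gamma_i)}{n_i}.
\end{equation}
For admissible $B$, the function $b^Bw$ has Lipschitz constant $O_\prec(N)$ within $c\kappa_i$ of $\gamma_i$. So $\Imag g_B(z_i)=\pi b_i^Bw(\gamma_i)+O_\prec(N^{-5})$. The same holds with $\beta$ or $\sigma_j$ in place of $b^B$.

\begin{lemma}\label{lem:RH}
If $B$ and $AB$ are admissible, then at $z=z_i$,
\begin{equation}\label{eq:RH}
z(g_{AB}+mg_B)+\frac1N\Tr AB=\int\frac{t\beta(t)b^B(t)w(t)}{t-z}\,dt+O_\prec\Big(\frac{w(\gamma_i)}{n_i}\Big).
\end{equation}
\end{lemma}

\begin{proof}
By linearity we may take $B$ real. Write $b=b^B$ and $b[t,t']=(b(t)-b(t'))/(t-t')$. We first claim that for $t\in\mathcal I_i$,
\begin{equation}\label{eq:disc}
\frac1N\sum_{i'\ne i}\frac{b_i-b_{i'}}{\lambda_i-\lambda_{i'}}=\int b[t,t']w(t')\,dt'+O_\prec\Big(\frac1{n_i}\Big).
\end{equation}
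Since $b'\prec1/\kappa$, we have $b[t,t']\prec1/\kappa_i+1/\kappa_{i'}$ for $t'\in\mathcal I_{i'}$. Each index with $|i-i'|\le N^\epsilon$ contributes $O_\prec(1/n_i+1/n_{i'})$ to either side, for a total of $O_\prec(N^{2\epsilon}/n_i)$. For the other indices, rigidity gives $|\lambda_i-\lambda_{i'}|\gtrsim|i-i'|/N$ w.h.p., and
\begin{align*}
b_i-b_{i'}-b[t,t'](\lambda_i-\lambda_{i'})&\prec\frac1{n_i}+\frac1{n_{i'}}+(\Delta_i+\Delta_{i'})\Big(\frac1{\kappa_i}+\frac1{\kappa_{i'}}\Big)\\
&\lesssim\frac1{n_i}+\frac1{n_{i'}} .
\end{align*}
Now \eqref{eq:sum} proves \eqref{eq:disc}.

The $(i,i)$ entry of $U^*ABU$ is $\sum_{i'}\hat A_{ii'}\hat B_{ii'}$. So \eqref{eq:rot} and \eqref{eq:disc} give
\[
b^{AB}(t)=b^A(t)b(t)-\int b[t,t']w(t')\,dt'+e(t),\qquad e(t)\prec\frac1{n(t)} .
\]
The integral equals $\Real g_B-b\,(\Real m+(1-\phi)/t)$, with boundary values taken from above. Insert $b^A=\theta+\beta$, use \eqref{eq:ids}, and multiply by $\pi w=\Imag m$. The result is
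\[
\Imag(g_{AB}+mg_B)=\pi w\,(\beta b+e)\qquad\text{on }\cS .
\]
The function $z(g_{AB}+mg_B)$ is analytic off $\cS$, real on $\mathbb R\setminus\cS$, and continuous up to $\cS$. At infinity it tends to $-\int b^{AB}w=-N^{-1}\Tr AB+O_\prec(N^{-1})$. It therefore equals this limit plus the Stieltjes transform of $t(\beta b+e)w$. The contribution of $e$ is bounded by \eqref{eq:err}.
\end{proof}

We apply this first to identify the conditional mean of $\bu_i^*A\bu_i$.

\begin{lemma}\label{lem:bias}
We have $\beta(t)\prec1/n(t)$ on $\cS$.
\end{lemma}

\begin{proof}
Fix $z=z_i$ and take $B=(A+m(z))^{-1}$. Then $g_{AB}+mg_B=m+(1-\phi)/z$ at $z$, so the left side of \eqref{eq:RH} vanishes by \eqref{eq:m}. Theorem \ref{thm:LinPan} gives $\beta\,(b^B-\theta_B)\prec N^{-1/3}n^{-2/3}\le1/n$. Hence, with $\psi(t)=t\theta_B(t)$,
\[
\psi(z)\int\frac{\beta(t)w(t)}{t-z}\,dt+\int\psi[t,z]\,\beta(t)w(t)\,dt\prec\frac{w(\gamma_i)}{n_i}.
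\]
The function $h=\psi[\,\cdot\,,z]$ is deterministic, bounded and analytic on $\cU$. Rigidity and \eqref{eq:sum} give $\int hb^Aw=N^{-1}\E_\lambda\Tr Ah(S)+O_\prec(N^{-1})$. So the second integral is $O_\prec(N^{-1})$ by Lemma \ref{lem:global}. Also $|\psi(z)|=|\Lambda(\gamma_i)|+o(1)\asymp1$. Dividing by $\psi(z)$ and taking imaginary parts gives $\beta(\gamma_i)\prec1/n_i$. Finally, $\beta$ varies by $O_\prec(1/n_i)$ on $\mathcal I_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
Let $y=U^*e_j$. Let $\mu_\alpha$ and $\bc_\alpha$ be the eigenvalues and unit eigenvectors of $L$ compressed to $y^\perp$, so that the $U\bc_\alpha$ are the eigenvectors of $S$ with coordinate $j$ deleted. Then
\begin{equation}\label{eq:minor}
\sum_\alpha\frac{\bc_\alpha\bc_\alpha^*}{\mu_\alpha-z}=(L-z)^{-1}-\frac{(L-z)^{-1}yy^*(L-z)^{-1}}{G_{jj}(z)} .
\end{equation}
Also $(L-\mu_\alpha)\bc_\alpha=q_\alpha y$, where $q_\alpha=e_j^*SU\bc_\alpha$. Given the minor, $q_\alpha$ is centered Gaussian with variance $\tau_j\mu_\alpha/N$, so $q_\alpha\prec N^{-1/2}$. Interlacing and rigidity now give $\bc_\alpha(i)\prec1/(1+|i-\alpha|)$. They also show that the numbers $n_\alpha$ of the minor are comparable to those of $S$.

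By Lemma \ref{lem:markov}, and Lemmas \ref{lem:an} and \ref{lem:bias} for the minor,
\begin{equation}\label{eq:post}
\E[\hat A\mid\lambda,y]=a_jyy^*+\sum_\alpha\big(\theta(\mu_\alpha)+\beta_\alpha\big)\bc_\alpha\bc_\alpha^*,\qquad\beta_\alpha\prec\frac1{n_\alpha}.
\end{equation}
The terms with $\alpha\ne\alpha'$ have vanished by sign symmetry. By \eqref{eq:sum},
\begin{equation}\label{eq:betasum}
\sum_\alpha|\beta_\alpha\bc_\alpha(i)|\prec\frac1{n_i}.
\end{equation}
Put $\mathcal E=\sum_\alpha\beta_\alpha\bc_\alpha\bc_\alpha^*$. Integrating \eqref{eq:minor} against $\theta$ and using \eqref{eq:contour}, we find that \eqref{eq:post} equals $\theta(L)+\mathcal E+O_\prec(N^{-1})$ entrywise. By \eqref{eq:betasum}, $\mathcal E_{ii'}\prec1/n_i$ and
\[
(\lambda_i-\lambda_{i'})\mathcal E_{ii'}=\sum_\alpha\beta_\alpha q_\alpha\big(y_i\bc_\alpha(i')-y_{i'}\bc_\alpha(i)\big)\prec\frac1N\Big(\frac1{n_i}+\frac1{n_{i'}}\Big).
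\]

Take $B=Ne_je_j^*$. Then $\hat B_{ii'}=x_{ji}x_{ji'}\prec1$ is a function of $y$. These bounds and \eqref{eq:rot} show that $B$, and hence $AB=a_jB$, is admissible. Lemmas \ref{lem:RH} and \ref{lem:bias} and \eqref{eq:err} give
\[
z(a_j+m)(g_B-\Pi_j)\prec w(\gamma_i)/n_i\qquad\text{at }z=z_i .
\]
Divide by $z(a_j+m)$ and take imaginary parts.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We reveal the rows of $U$ one at a time. Given the earlier rows, the next is a linear image of a single row of the eigenvector matrix of a minor. So we begin with a single row $x=(x_{ji})_i$. Put $\Gamma=\sigma_j(L)$. Let $\mathfrak p$ be the density of $x$, given $\lambda$, with respect to the uniform law on the sphere $|x|^2=N$. With $\nabla\log\mathfrak p$ denoting the spherical gradient, define
\[
\bs:=\phi x-\nabla\log\mathfrak p(x)-\Gamma^{-1}x,\qquad\chi(z):=\sqrt N\big(G_{jj}(z)-\E_\lambda G_{jj}(z)\big).
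\]
The vector $\bs$ measures the departure of $x$ from $\cN(0,\Gamma)$ conditioned on the sphere. Note that $\chi\prec1$ on $\cC$.

\begin{lemma}[Score of a Row]\label{lem:score}
There is a bounded deterministic function $h_j$ on $\cC$ such that
\[
\bs=\frac1{\sqrt N}\oint h_j(z)\chi(z)(L-z)^{-1}x\,dz+\br,\qquad\br_i\prec\frac1{n_i}.
\]
Moreover $\br_i$ is odd in $x_i$ and even in every other coordinate.
\end{lemma}

\begin{proof}
Keep the notation of \eqref{eq:minor}, so that $x=\sqrt Ny$. For $v\perp y$, the flow $U\mapsto U\exp(t(yv^*-vy^*))$ moves $y$ with velocity $v$. It changes $\Tr\hat AL$ at the rate $2v^*(a_j-\hat A)Ly$. By Lemma \ref{lem:markov},
\[
-\nabla\log\mathfrak p=\sqrt N\big(a_j-\E[\hat A\mid\lambda,y]\big)Ly .
\]
The matrix \eqref{eq:minor} sends $Ly$ to $y-(L-z)^{-1}y/G_{jj}$. So \eqref{eq:post} gives
\begin{equation}\label{eq:score}
-\nabla\log\mathfrak p=\frac1{2\pi\ii}\oint\frac{a_j-\theta(z)}{G_{jj}(z)}(L-z)^{-1}x\,dz-\sqrt N\sum_\alpha\beta_\alpha q_\alpha\bc_\alpha .
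\end{equation}
The $i$th coordinate of the last term is $O_\prec(1/n_i)$ by \eqref{eq:betasum}. Theorem \ref{thm:cond}, rigidity and \eqref{eq:sum} give $\E_\lambda G_{jj}=\Pi_j+O_\prec(N^{-1})$ on $\cC$. Hence
\begin{equation}\label{eq:lin}
\frac1{G_{jj}}=\frac1{\Pi_j}-\frac{\chi}{\sqrt N\,\Pi_j^2}+O_\prec(N^{-1}).
\end{equation}

To evaluate the leading term, note that $(m-m_1)^2+m_2=0$ on $\cU\setminus\cS$, by analytic continuation from $\cS$. Since $\theta=-2m_1-(1-\phi)/z$, it follows that
\[
\frac{a_j-\theta}{\Pi_j}=-\frac1{\sigma_j}-\tau_j(a_j+m)(zm+1-\phi).
\]
The first summand is analytic inside $\cC$. The second, with its minus sign, is analytic outside $\cC$, including at $0$, and tends to $\phi$ at infinity. So for $t$ inside $\cC$,
\[
\frac1{2\pi\ii}\oint\frac{a_j-\theta(z)}{\Pi_j(z)(t-z)}\,dz=\frac1{\sigma_j(t)}-\phi .
\]
Substituting \eqref{eq:lin} into \eqref{eq:score} proves the formula, with $h_j=(\theta-a_j)/(2\pi\ii\,\Pi_j^2)$. The parity claim holds because $\mathfrak p$ and $\chi$ are even in each coordinate.
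\end{proof}

\begin{lemma}[Projections of a Row]\label{lem:row}
Let $1\le k,l\le N^{1-c}$. Let $\cG\supseteq\sigma(\lambda)$ be independent of $U$ given $\lambda$. Let the $M\times l$ matrix $V$, with columns $V_p$, and the real numbers $E_p$ be $\cG$-measurable. Suppose that $c\le V^*V\le C$ w.h.p., and that
\begin{equation}\label{eq:hyp}
|(L-E_p)V_p|^2\prec\frac kN,\qquad\sum_i\frac{V_{ip}^2}{n_i^2}\prec\frac k{N^2}.
\end{equation}
Then, with $\xi=V^*x$ and $K=V^*\Gamma V$,
\[
\E\,\Hel\big(\Law(\xi\mid\cG),\cN(0,K)\big)\prec\frac{l(k+l)}{N^2}.
\]
\end{lemma}

\begin{proof}
Since $\Hel\le1$, we may restrict all expectations to the $\cG$-measurable event of high probability on which $c\le V^*V\le C$ and all $\lambda_i$ and $E_p$ are within $o(1)$ of $\cS$.

\emph{Step 1: integration by parts.} For a vector field $\bt$ on $\mathbb R^M$ with $\bt\cdot x\equiv0$,
\begin{equation}\label{eq:ibp}
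\E[\bt\cdot\nabla F\mid\cG]=\E\big[F\,\big(\bt\cdot(\Gamma^{-1}x+\bs)-\operatorname{div}\bt\big)\mid\cG\big].
\end{equation}
Note that $x\cdot(\Gamma^{-1}x+\bs)=\phi N=M$. Let $P$ be the orthogonal projection onto the range of $V$, and put $Q=1-P$ and $Y=x\cdot P\Gamma^{-1}x-l$. Use the fields
\[
\bt_p=\Gamma V_p-(\Gamma V_p\cdot x)\frac{Qx}{|Qx|^2},\qquad\text{for which}\quad V^*\bt_p=Ke_p .
\]
Their singularity is harmless. Indeed $\mathfrak p\le e^{CN}$, and the uniform measure of $\{|Qx|^2\le tN\}$ is at most $(Ct)^{(M-l)/2}$. So $\sqrt N/|Qx|$ has bounded moments of every fixed order.

Since $\operatorname{div}(Qx/|Qx|^2)=(M-l-2)/|Qx|^2$, formula \eqref{eq:ibp} becomes
\begin{gather*}
\E[(K\nabla F)_p(\xi)\mid\cG]=\E[F(\xi)(\xi_p+\rho_p)\mid\cG],\\
\rho_p=\Gamma V_p\cdot\bs+\frac{\Gamma V_p\cdot Qx+(\Gamma V_p\cdot x)(Y+x\cdot P\bs-2)}{|Qx|^2}.
\end{gather*}
Thus the conditional density of $\xi$ relative to $\cN(0,K)$ has logarithmic gradient $-K^{-1}\E[\rho\mid\cG,\xi]$. The Gaussian logarithmic Sobolev inequality bounds the relative entropy:
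\begin{equation}\label{eq:lsi}
\E\,\mathrm{KL}\big(\Law(\xi\mid\cG)\,\big\|\,\cN(0,K)\big)\lesssim\sum_p\E\big|\E[\rho_p\mid\cG,\xi]\big|^2 .
\end{equation}

\emph{Step 2: the size of $\rho_p$.} The sign bound gives $v\cdot x\prec|v|$ for every $\cG$-measurable $v$. So $|Px|^2\prec l$, and $|Qx|^2\ge N/2$ w.h.p. By the sign bound and \eqref{eq:hyp}, both $V_p\cdot\br$ and $\Gamma V_p\cdot\br$ are $O_\prec(\sqrt k/N)$. Lemma \ref{lem:score} then gives $V_p\cdot\bs\prec N^{-1/2}$, and hence $x\cdot P\bs\prec l/\sqrt N\le\sqrt l$.

Next apply \eqref{eq:ibp} with $F=Y$ and $\bt=Px-|Px|^2x/|x|^2$. Both $|\bt|$ and $|\nabla Y|$ are $O_\prec(\sqrt l)$, so
\[
\E[Y(Y+x\cdot P\bs)]=\E[\bt\cdot\nabla Y]\prec l .
\]
It follows that $\E Y^2\prec l$. Finally, by the first bound in \eqref{eq:hyp}, for $z\in\cC$,
\[
\Gamma V_p\cdot(L-z)^{-1}x=\frac{\sigma_j(E_p)}{E_p-z}\,\xi_p+O_\prec\big(\sqrt{k/N}\big).
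\]
Collecting these estimates,
\begin{equation}\label{eq:rho}
\rho_p=\frac{\xi_p}{\sqrt N}\oint\frac{h_j(z)\sigma_j(E_p)}{E_p-z}\chi(z)\,dz+\rho_p',\qquad\E|\rho_p'|^2\prec\frac{k+l}{N^2}.
\end{equation}
In particular $\E\rho_p^2\prec1/N$.

\emph{Step 3: $\xi$ carries little information about $\chi$.} Fix $z\in\cC$, and let $\chi_0$ be the real or imaginary part of $\chi(z)$. Put $\tilde\chi=\chi_0+Z$, with $Z$ an independent standard Gaussian. Conditioning on $\tilde\chi$ multiplies the density of $x$ by a constant times $\exp(-(\tilde\chi-\chi_0(x))^2/2)$. So Step 1 holds given $(\cG,\tilde\chi)$, with $\rho_p$ replaced by $\rho_p-Z\,\bt_p\cdot\nabla\chi_0$.

As $\nabla\chi(z)=2N^{-1/2}(L-z)^{-1}x$, the added term is $O_\prec(N^{-1/2})$. By \eqref{eq:lsi}, the conditional mutual information of $\xi$ and $\tilde\chi$ given $\cG$ is at most
\[
\E\,\mathrm{KL}\big(\Law(\xi\mid\cG,\tilde\chi)\,\big\|\,\cN(0,K)\big)\prec l/N .
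\]
By symmetry of mutual information and Pinsker's inequality, the total variation distance between $\Law(\tilde\chi\mid\cG,\xi)$ and $\Law(\tilde\chi\mid\cG)$ has mean square $O_\prec(l/N)$. These two laws have means $\E[\chi_0\mid\cG,\xi]$ and $0$, and $\tilde\chi\prec1$. Truncating $\tilde\chi$ at $N^\epsilon$, we get
\[
\E\big|\E[\chi(z)\mid\cG,\xi]\big|^2\prec l/N .
\]
Since $\xi_p\prec1$, \eqref{eq:rho} now bounds each term of \eqref{eq:lsi} by $O_\prec((k+l)/N^2)$.
\end{proof}

We will apply Lemma \ref{lem:row} to $S^{(r)}$ and the columns $V_i^{(r)}$ of $V^{(r)}$. The next lemma verifies \eqref{eq:hyp}.

\begin{lemma}\label{lem:V}
Let $0\le r\le k\le N^{1-c}$, with $k\ge1$, and let $i$ be a bulk index. With $V=V^{(r)}$ and $n_\alpha=n_\alpha^{(r)}$,
\[
\sum_\alpha(\mu_\alpha-\lambda_i)^2V_{\alpha i}^2\prec\frac kN,\qquad\sum_\alpha\frac{V_{\alpha i}^2}{n_\alpha}\prec\frac1N,\qquad\sum_\alpha\frac{V_{\alpha i}^2}{n_\alpha^2}\prec\frac k{N^2}.
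\]
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. Let $P$ project onto the first $r$ coordinates. By the eigenvector equation, the first sum is $|(1-P)SP\bu_i|^2\prec r/N$.

For the other sums, note that $\sum_\alpha V_{\alpha i}^2\le1$. So it suffices to show $V_{\alpha i}^2\prec k/N^2$ when $n_\alpha\le c'N$, for a small constant $c'$. For such $\alpha$ we have $|\mu_\alpha-\gamma_i|\gtrsim1$ w.h.p.

Let $W=\Sigma^{1/2}X$, and let $v$ be the right singular vector of $(1-P)W$ belonging to $\bu^{(r)}_\alpha$. Put
\[
b=PWv,\qquad y=Wv=b+\sqrt{\mu_\alpha}\,\bu_\alpha^{(r)},\qquad S_0=S-yy^* .
\]
Then $S_0\bu_\alpha^{(r)}=0$. Given $(1-P)W$, the vector $b\sim\cN(0,P\Sigma/N)$ is independent of $S_0$. Let $z=\gamma_i+\ii\eta$ with $\eta=N^{-1+\epsilon}$, and put $G_0=(S_0-z)^{-1}$ and $T=\Tr P\Imag G_0$. We have
\begin{equation}\label{eq:SM}
G_0-G=\frac{G_0yy^*G_0}{1+y^*G_0y},\qquad y^*G_0y=-\frac{\mu_\alpha}z+b^*G_0b .
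\end{equation}

The first identity gives $|\Tr B(G_0-G)|\le\|B\|/\eta$ for any $B$. Also $|G_{jj}|\lesssim1$ w.h.p. So $T$ and $\Tr P\Sigma G_0$ are $O(r+1/\eta)$. By the Hanson-Wright inequality and $G_0^*G_0=\Imag G_0/\eta$,
\[
b^*G_0b=\frac1N\Tr P\Sigma G_0+O_\prec\Big(\frac1N\sqrt{T/\eta}\Big),
\]
which is $o(1)$ w.h.p. Hence $|1+y^*G_0y|\gtrsim1$. Returning to \eqref{eq:SM},
\[
|\Tr P(G_0-G)|\lesssim|PG_0b|^2\prec\frac T{N\eta}=N^{-\epsilon}T,
\]
so in fact $T\lesssim r$ w.h.p. By rigidity and \eqref{eq:SM},
\[
(\bu_i^*y)^2\lesssim\eta\Imag y^*Gy\lesssim\eta\Imag y^*G_0y\prec\eta\Big(\eta+\frac rN\Big)\lesssim\frac{N^{2\epsilon}k}{N^2}.
\]
Finally $\lambda_iV_{\alpha i}=\bu_i^*S\bu^{(r)}_\alpha=\sqrt{\mu_\alpha}\,\bu_i^*y$, and $\epsilon$ was arbitrary.
\end{proof}

Each deleted row changes the covariance of a later row by about $1/N$. These changes add up only like a random walk.

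\begin{lemma}\label{lem:K}
Let $0\le r<j\le k\le N^{1-c}$, and let $i,i'$ be bulk indices. Then
\[
K^{(r)}_{ii'}:=\sum_\alpha\sigma_j^{(r)}(\mu_\alpha)V^{(r)}_{\alpha i}V^{(r)}_{\alpha i'}=\delta_{ii'}\sigma_j(\gamma_i)+O_\prec\Big(\frac{\sqrt k}N\Big).
\]
\end{lemma}

\begin{proof}
Consider the martingale $\mathcal M_r=\E[x_{ji}x_{ji'}\mid\cF_r]$. For $r<j$ we have
\begin{equation}\label{eq:rep}
x_{ji}=\sum_\alpha V^{(r)}_{\alpha i}\,x^{(r)}_{j\alpha}.
\end{equation}
By Lemma \ref{lem:markov} and sign symmetry,
\[
\E[x_{ji}x_{ji'}\mid\cG_r]=\sum_\alpha V_{\alpha i}^{(r)}V_{\alpha i'}^{(r)}\,\E\big[(x_{j\alpha}^{(r)})^2\mid\mu\big].
\]
This is $\cF_r$-measurable, so it equals $\mathcal M_r$. Theorem \ref{thm:cond} for $S^{(r)}$ and Lemma \ref{lem:V} give $\mathcal M_r=K_{ii'}^{(r)}+O_\prec(N^{-1})$.

Now $K^{(r)}_{ii'}=-\frac1{2\pi\ii}\oint\sigma_j^{(r)}(z)\,\bu_i^*G^{(r)}(z)\bu_{i'}\,dz$. With $e=e_{r+1}$,
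\[
G^{(r+1)}=G^{(r)}-\frac{G^{(r)}ee^*G^{(r)}}{e^*G^{(r)}e},\qquad e^*G^{(r)}\bu_i=\frac1{\sqrt N}\sum_\alpha\frac{V^{(r)}_{\alpha i}\,x^{(r)}_{r+1,\alpha}}{\mu_\alpha-z}\prec\frac1{\sqrt N},
\]
where the last estimate is the sign bound given $\cG_r$. By \eqref{eq:contour} and Lemma \ref{lem:an}, $K_{ii'}^{(r+1)}-K_{ii'}^{(r)}\prec N^{-1}$ for $r+1<j$.

So the martingale has increments $O_\prec(N^{-1})$ up to time $j-1$. Burkholder's inequality gives $\mathcal M_r-\mathcal M_0\prec\sqrt k/N$. By Theorem \ref{thm:cond}, $\mathcal M_0=\delta_{ii'}\sigma_j(\gamma_i)+O_\prec(N^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Relabel so that $J=\{1,\dots,k\}$. Since $d_p\le1$ and $kl(k+l)\le2(kl)^2$, we may assume $kl(k+l)\le N^{2-c}$ for a small fixed $c>0$.

Fix $j\le k$. Put $r=j-1$, $K=(K^{(r)}_{ii'})_{i,i'\in I}$ and $D=\diag(\sigma_j(\gamma_i))_{i\in I}$. By Lemma \ref{lem:K},
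\[
K=D^{1/2}(1+R)D^{1/2},\qquad R_{ii'}\prec\frac{\sqrt k}N,\qquad\|R\|_{\HS}^2\prec\frac{kl^2}{N^2}\le N^{-c}.
\]
In particular $V=(V_i^{(r)})_{i\in I}$ has singular values of order one w.h.p. By \eqref{eq:rep} and Lemmas \ref{lem:markov} and \ref{lem:V}, Lemma \ref{lem:row} applies to $S^{(r)}$, with $\cG=\cG_r$ and the numbers $\lambda_i$, $i\in I$, as the $E_p$. It gives
\[
\E\,\Hel\big(\Law((x_{ji})_{i\in I}\mid\cG_{j-1}),\cN(0,K)\big)\prec\frac{l(k+l)}{N^2}.
\]

By Lemma \ref{lem:gauss}, replacing $K$ with $D$ costs $O_\prec(kl^2/N^2)$ for the signed row. For the squared row it costs
\[
O_\prec\Big(\frac{kl}{N^2}+l\Big(\frac{kl}{N^2}\Big)^2\Big)=O_\prec\Big(\frac{kl}{N^2}\Big).
\]
By convexity, the resulting bounds also hold with $\cF_{j-1}$ in place of $\cG_{j-1}$. Summing over $j$ gives $h\prec k^2l^2/N^2$ for the signed rows and $h\prec kl(k+l)/N^2$ for the squared rows. Lemma \ref{lem:chain} completes the proof.
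\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

The test looks for a trace of the orthonormality of the $\bu_i$. Choose a set $\mathcal D$ of $q$ pairs $i\le i'$ from $I$. For part (1), take any $q=\min(N,l(l+1)/2)$ such pairs. For part (2), take the $q=l$ pairs with $i=i'$. Since $k\ge l$, in both cases $q\le N$ and $k^2q\ge N^{2+\epsilon}/2$. In particular $k\ge N^{1/2}$. Define
\[
\mathbf h_j=\big(x_{ji}x_{ji'}-\delta_{ii'}\sigma_j(\gamma_i)\big)_{(i,i')\in\mathcal D}.
\]
In part (2) this depends only on the squared overlaps. By \eqref{eq:ids}, $\sum_j\mathbf h_j=0$ exactly.

Apply Theorem \ref{thm:main} to blocks of bounded size, and recall that $x_{ji}\prec1$. It follows that each fixed mixed moment of bulk overlaps is within $O_\prec(N^{-1})$ of the same moment of the $\zeta_{ji}$. For the $\zeta_{ji}$, the vectors $\mathbf h_j$ are independent, with centered uncorrelated coordinates whose variances are of order one. Hence
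\[
\E(\mathbf h_j\cdot\mathbf h_{j'})^2\prec q+q^2/N\lesssim q\qquad(j\ne j'),
\]
and $\sum_j|\mathbf h_j|^2$ has mean of order $Nq$ and variance $O_\prec(Nq^2)$.

Let $J'$ contain each index independently with probability $p=k/(2M)$. With probability $1-o(1)$ it can be coupled to lie inside $J$. Enlarging the index set only increases the distances, so it suffices to treat $J'$. Write $\mathbf 1(j\in J')=p+\omega_j$. Using $\sum_j\mathbf h_j=0$,
\[
T:=\sum_{j\ne j'\in J'}\mathbf h_j\cdot\mathbf h_{j'}=\sum_{j\ne j'}\omega_j\omega_{j'}\,\mathbf h_j\cdot\mathbf h_{j'}-2p\sum_j\omega_j|\mathbf h_j|^2-p^2\sum_j|\mathbf h_j|^2 .
\]
The first two terms have second moments $O_\prec(k^2q)$ and $O_\prec(k^3q^2/N^2)$. Both are smaller than $(k^2q/N)^2$ by a power of $N$. So $T\le-ck^2q/N$ with probability $1-o(1)$.

If the $x_{ji}$ are replaced by the $\zeta_{ji}$, then $\E T^2\lesssim k^2q$, and the same event has probability $o(1)$. Therefore the total variation distance, averaged over $J'$, tends to $1$.

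When $\Sigma$ is the identity, $U$ is Haar distributed and independent of $\lambda$, and $\sigma_j=1/\phi$. Haar measure is invariant under permutations and transposition. So both distances depend only on $(k,l)$ and are symmetric in $k$ and $l$, which proves the last claim. \qed

\end{document}
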